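\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[round,semicolon]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
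\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bbt}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bLa}{\bm{\Lambda}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{A Short Proof of the Generalized Chi-Squared Limit for High-Dimensional Tests in the Non-Parametric Box-Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Zou (2024) introduced partial penalized Wald, score and composite likelihood ratio tests for linear hypotheses in a high-dimensional regression model with an unknown monotone transformation of the response. Their main theorem approximates all three statistics by one generalized chi-squared law, under the null and under local alternatives. We give a short and elementary proof of this theorem, together with their results on the estimators and on the size of the tests. A single linearization of the score shows that the square root of each statistic is within $o_p(1)$ of the length of the same sum of independent vectors. Lindeberg's replacement method, applied to that length, completes the argument. No matrix concentration inequality or multivariate Berry--Esseen theorem is used. The proof also removes the Lyapunov-type condition from the main theorem and the additional growth condition from the theorem on size.
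\end{abstract}

\noindent\textbf{Keywords:} High-dimensional testing, Linear hypothesis, Box-Cox model, Composite likelihood, Wilks expansion, Lindeberg method

\section{Introduction}

Partial penalization makes the classical likelihood tests available in regressions with more covariates than observations. The coefficients under test are left unpenalized, while the others receive a folded concave penalty such as SCAD \citep{FanLi}. \citet{Shi} developed this approach for linear hypotheses in generalized linear models. \citet{ZZ24} carried it over to the model
\begin{equation}\label{eq:model}
g(Y)=\bx^T\bbt+\varepsilon,\qquad \varepsilon\sim N(0,1),
\end{equation}
in which the increasing function $g$ is unknown. This is a non-parametric form of the model of \citet{BoxCox}, and it is fitted by the composite probit regression of \citet{ZZ23}. The hypothesis is
\begin{equation}\label{eq:H0}
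H_0:\ \bC\bbt^*_{\cM}=\bt,
\end{equation}
where $\bbt^*$ is the true coefficient vector, $\cM$ is a set of $m$ coordinates, and $\bC\in\R^{r\times m}$ has rank $r$. The main result of \citet[Theorem 2]{ZZ24} is a common generalized chi-squared approximation for the Wald, score and composite likelihood ratio statistics. Both $r$ and the number $q$ of active parameters may diverge. Among related works, \citet{Jacobson} obtains guarantees for computed local solutions in generalized linear models. \citet{Ham} study sandwich-type Wald and score tests for online M-estimators, with \eqref{eq:model} as one example. The only earlier proof of the theorem of Zhou and Zou that we know of is their own.

That proof is long for three reasons. The probit link is not canonical, so the Hessian is random, and it is controlled in operator norm by a matrix concentration inequality. The three statistics are expanded one at a time, with the help of a lemma containing eleven estimates. Finally, the Gaussian approximation is made over all convex sets by the theorem of \citet{Bentkus}, at the price of an extra moment condition.

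Our contribution is to avoid each of these steps. Firstly, we control the random part of the Hessian to high accuracy only at two explicit vectors, the minimizers of the approximating quadratic with and without the constraint. These vectors are affine in the score, so a variance calculation suffices. Secondly, one first-order inequality gives the existence, the rates and the expansions of both estimators, and one formula for the gradient along the segment between them handles the test statistics. Thirdly, we compare lengths of vectors instead of probabilities of convex sets. The third moments that this requires are already controlled by the design assumptions. We thus recover all three theorems of \citet{ZZ24} under fewer conditions. The only probability inequalities we quote are those of Markov and Hoeffding.

Several of the ideas are borrowed. Comparing an estimator with the minimizer of a quadratic approximation is the method of \citet{HjortPollard}; see also \citet{Kuchibhotla}. The passage from the active coordinates to the full parameter space follows \citet{FanLv}. The closest precedent for our overall plan is \citet{SpokoinyZhilova}. They combine the square-root Wilks expansion, which builds on \citet{Spokoiny}, with Gaussian approximation and anti-concentration for Euclidean norms, when the cube of the dimension is small relative to $n$. Our Lemma~\ref{lem:gauss} is a simple non-central version of those last two steps, proved by the method of \citet{Lindeberg}. Much finer results for balls and ellipsoids are in \citet{Gotze}, \citet{Naumov} and \citet{Zhilova}. None of these results is assumed below.

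Section~\ref{sec:model} recalls the composite likelihood. Section~\ref{sec:est} gives the assumptions and the result on the estimators, and Section~\ref{sec:tests} gives the main theorem and the result on size. Section~\ref{sec:disc} is a brief discussion. All proofs are in the Appendix.

Throughout, $\nm{\cdot}$ is the Euclidean or spectral norm, $\nm{\cdot}_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$ for large $n$, with a constant that depends neither on $n$ nor on the indices or vectors involved. We write $a\ll b$ for $a/b\to0$. A vector is $o_p(1)$ if its norm is. The standard normal density and distribution function are $\varphi$ and $\Phi$, the coordinate vectors are $\be_l$, and $x^+=\max(x,0)$.

\section{The Non-Parametric Box-Cox Model}\label{sec:model}

The responses $y_1,\dots,y_n$ are independent and follow \eqref{eq:model} with covariates $\bx_i\in\R^p$. Choose thresholds $y^{(1)}<\dots<y^{(K)}$ and positive weights $w_k$ with $\sum_kw_k=1$. As in the theory of \citet{ZZ24}, the design, the thresholds and the weights are nonrandom. Put
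\[
\tilde y_{ik}=I\{y_i\ge y^{(k)}\},\qquad b_k^*=g(y^{(k)}),\qquad
\cB=\begin{pmatrix}\bbt\\ \bm b\end{pmatrix}\in\R^{p+K},\qquad
\bx_i^k=\begin{pmatrix}\bx_i\\ -\be_k\end{pmatrix}.
\]
Then $\PP(\tilde y_{ik}=1)=\Phi(\eta_{ik})$ with $\eta_{ik}=(\bx_i^k)^T\cB^*$. Each threshold therefore gives a probit model with slope $\bbt^*$. With $L(x)=-\log\Phi(x)$, the composite probit log-likelihood is
\[
M_n(\cB)=-\frac1n\sum_{i=1}^n\sum_{k=1}^Kw_k\,L\big((2\tilde y_{ik}-1)(\bx_i^k)^T\cB\big).
\]

\section{Partial Penalized Composite Probit Regression}\label{sec:est}

\subsection{The Method}

The penalized objective is
\[
Q_n(\cB;\lambda)=M_n(\cB)-\sum_{l\le p,\ l\notin\cM}p_\lambda(|\beta_l|).
\]
\emph{Problem $a$} is to maximize $Q_n(\cdot\,;\lambda_{n,a})$ over $\R^{p+K}$. \emph{Problem $0$} is to maximize $Q_n(\cdot\,;\lambda_{n,0})$ subject to $\bC\bbt_\cM=\bt$. The index $j$ always ranges over $\{0,a\}$.

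Let $S=\{l\notin\cM:\beta_l^*\ne0\}$, $s=|S|$ and $d_n=\min_{l\in S}|\beta^*_l|/2$. Let $\cK$ index the intercepts, and set
\[
\cA=\cM\cup S\cup\cK,\qquad q=m+s+K,\qquad \bh_n=\bC\bbt^*_\cM-\bt .
\]
We list the coordinates in $\cM$ first and use local coordinates $\bu\in\R^q$. Thus $\cB(\bu)$ equals $\cB_\cA^*+\bu/\sqrt n$ on $\cA$ and vanishes elsewhere. Define
\[
\bz_{ik}=n^{-1/2}\bx^k_{i,\cA},\qquad \bLa_i=\sum_kw_k\bz_{ik}\bz_{ik}^T,\qquad
\eta_{ik}(\bu)=\eta_{ik}+\bz_{ik}^T\bu,\qquad F(\bu)=-nM_n(\cB(\bu)).
\]
The normalized score is
\[
\bU=-\nabla F(\bm0)=\sum_i\bxi_i,\qquad
\bxi_i=\sum_kw_k\frac{\varphi(\eta_{ik})\{\tilde y_{ik}-\Phi(\eta_{ik})\}}{\Phi(\eta_{ik})\Phi(-\eta_{ik})}\,\bz_{ik}.
\]
With $\psi(x,y)=\varphi(x)\varphi(y)/\{\Phi(x)\Phi(-y)\}$, put
\begin{align*}
\bK(\bu)&=\sum_{i,k}w_k\,\psi\big(\eta_{ik}(\bu),\eta_{ik}(\bu)\big)\,\bz_{ik}\bz_{ik}^T,\\
\bV(\bu)&=\sum_{i,k,k'}w_kw_{k'}\,\psi\big(\eta_{i,\min(k,k')}(\bu),\eta_{i,\max(k,k')}(\bu)\big)\,\bz_{ik}\bz_{ik'}^T .
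\end{align*}
Let $\bK_n=\bK(\bm 0)$ and $\bV_n=\bV(\bm 0)$. The information identity for each probit model gives $\bK_n=\E\nabla^2F(\bm0)$. Since $\tilde y_{ik}\tilde y_{ik'}=\tilde y_{i,\max(k,k')}$, we have $\bV_n=\operatorname{Cov}(\bU)$.

\subsection{Assumptions}

\paragraph{(A1) The model.} For some constant $c>0$,
\begin{gather*}
\max_i\nm{\bx_{i,\cM\cup S}}^2\lesssim\frac{n}{q\log n},\qquad
\max_{l\notin\cA}\sum_ix_{il}^2\lesssim n,\qquad
\max_{i,k}|\eta_{ik}|\lesssim1,\\
\Big\Vert\sum_i\bLa_i\Big\Vert\lesssim1,\qquad
\max_{l\in\cM\cup S}\Big\Vert\sum_i|x_{il}|\bLa_i\Big\Vert\lesssim1,\qquad
\bK_n\succeq c\bI,\qquad \bV_n\succeq c\bI .
\end{gather*}

\paragraph{(A2) The penalty.} The function $p_\lambda$ is nondecreasing and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. It satisfies $p_\lambda(0)=0$ and $p_\lambda'(0+)=c_0\lambda$ for a constant $c_0>0$. Moreover,
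\[
p'_{\lambda_{n,j}}(d_n)\ll\{(m+s)n\}^{-1/2},\qquad
d_n\gg\lambda_{n,j}\gg\max\big\{\sqrt{q/n},\sqrt{(\log p)/n}\big\}.
\]

\paragraph{(A3) The hypothesis.} $n\nm{\bh_n}^2\lesssim\min(q-r,r)$ and $\nm{(\bC\bC^T)^{-1}}\lesssim1$.

\medskip
These conditions are implied by (A1)--(A3) of \citet{ZZ24}. We have omitted their bound on the local concavity of the penalty, and we require the lower bound on $\bK(\bu)$ only at $\bu=\bm0$.

\subsection{Asymptotic Results for the Estimators}

Fix any sequence $\tau_n$ with
\begin{equation}\label{eq:tau}
\sqrt q\ll\tau_n\ll\min\big\{\sqrt{q\log n},\ \sqrt n\lambda_{n,0},\ \sqrt n\lambda_{n,a}\big\},
\end{equation}
which is possible by (A2). Let $\cU=\{\bu:\nm{\bu}\le\tau_n\}$ and $\cN_n=\cB(\cU)$. Put $\bJ=(\bC,\bm0)\in\R^{r\times q}$ and
\begin{gather*}
\Psi_n=\bJ\bK_n^{-1}\bJ^T,\qquad \bP_n=\bK_n^{-1/2}\bJ^T\Psi_n^{-1}\bJ\bK_n^{-1/2},\\
\bv_a=\bK_n^{-1}\bU,\qquad
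\bv_0=\bK_n^{-1/2}(\bI-\bP_n)\bK_n^{-1/2}\bU-\sqrt n\,\bK_n^{-1}\bJ^T\Psi_n^{-1}\bh_n .
\end{gather*}

\begin{theorem}\label{thm:est}
Assume (A1)--(A3) and $q=o(\sqrt n)$.
\begin{itemize}
\item[(i)] With probability tending to one, Problem $j$ has a local maximizer that lies in $\cN_n$. Every such maximizer vanishes outside $\cA$ and has the signs of $\bbt^*$ on $S$.
\item[(ii)] For any choice $\hat\cB_j=\cB(\hat\bu_j)$ of these local maximizers,
\[
\nm{\hat\cB_a-\cB^*}=O_p\big(\sqrt{q/n}\big),\qquad \nm{\hat\cB_0-\cB^*}=O_p\big(\sqrt{(q-r)/n}\big).
\]
\item[(iii)] If $q=o(n^{1/3})$, then $\sqrt n(\hat\cB_j-\cB^*)_\cA=\bv_j+o_p(1)$.
\end{itemize}
\end{theorem}

From now on, $\hat\cB_0$ and $\hat\cB_a$ are any such choices. They may be defined arbitrarily on the event where none exists.

\paragraph{Remark 3.1.} This is Theorem 1 of \citet{ZZ24}; their form of $\bv_0$ agrees with ours because $\bP_n\bK_n^{-1/2}\bJ^T=\bK_n^{-1/2}\bJ^T$. The estimators constructed in their proof are local maximizers supported on $\cA$ with error $O_p(\sqrt{q/n})$. They lie in $\cN_n$ with probability tending to one, so all our results apply to them.

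\paragraph{Remark 3.2.} The theorems cannot be read as statements about global maximizers. Take $K=1$, $b_1^*=0$, and three $\pm1$ columns orthogonal to each other and to the constant vector. Let the fourth column be their sum and the remaining columns be zero. Let $\bbt^*=(0,1,1,0,\dots,0)^T$, test $\beta_1=0$, and use SCAD with $\sqrt{(\log p)/n}\ll\lambda\ll1$. All the assumptions hold, and $M_n$ is a regular probit log-likelihood in $(\beta_1+\beta_4,\beta_2+\beta_4,\beta_3+\beta_4,b_1)$. The point $\bbt=(-1,0,0,1,0,\dots,0)^T$, $b_1=0$ has the same likelihood as the truth and has penalty $\pi_n=\max p_\lambda\asymp\lambda^2$. A global solution of Problem $a$ is therefore consistent for those four parameters, and its penalty is at most $\pi_n+O_p(1/n)$. This is less than $2\pi_n$ with probability tending to one, so $\min(|\hat\beta_2|,|\hat\beta_3|)=O_p(\lambda)$. Hence $\hat\beta_4\to1$ and $\hat\beta_1\to-1$ in probability, although $H_0$ is true.

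\section{Partial Penalized Wald, Score and Likelihood-Ratio Tests}\label{sec:tests}

\subsection{Test Statistics}

The statistics of \citet{ZZ24} use the score and the plug-in matrices on the coordinates in $\cM\cup\cK$ and the other coordinates selected by $\hat\cB_j$. By Theorem~\ref{thm:est}(i), this set equals $\cA$ with probability tending to one. On that event the plug-in matrices are
\[
\widehat\bK_j=\bK(\hat\bu_j),\qquad \widehat\Psi=\bJ\widehat\bK_a^{-1}\bJ^T,\qquad
\widehat\cT=\bJ\widehat\bK_a^{-1}\bV(\hat\bu_a)\widehat\bK_a^{-1}\bJ^T,
\]
and the likelihood ratio, Wald and score statistics are
\begin{align*}
T_L&=2n\{M_n(\hat\cB_a)-M_n(\hat\cB_0)\},\\
T_W&=n(\bC\hat\bbt_{a,\cM}-\bt)^T\widehat\Psi^{-1}(\bC\hat\bbt_{a,\cM}-\bt),\\
T_S&=\nabla F(\hat\bu_0)^T\widehat\bK_0^{-1}\nabla F(\hat\bu_0).
\end{align*}

\subsection{Limiting Distributions}

Let $\cT_n=\bJ\bK_n^{-1}\bV_n\bK_n^{-1}\bJ^T$ and $\bZ\sim N(\bm0,\bI_r)$, and define
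\[
\bG=\Psi_n^{-1/2}\big(\cT_n^{1/2}\bZ+\sqrt n\,\bh_n\big).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $q=o(n^{1/3})$. Then, for each $T\in\{T_W,T_S,T_L\}$,
\[
\sup_{x\in\R}\big|\PP(T\le x)-\PP(\nm{\bG}^2\le x)\big|\to0 .
\]
\end{theorem}

\paragraph{Remark 4.1.} Theorem 2 of \citet{ZZ24} has the same conclusion under the further condition
\[
r^{1/4}\sum_{i,k}w_k\big(\bz_{ik}^T\bV_n^{-1}\bz_{ik}\big)^{3/2}\to0 .
\]
The sum is of exact order $\sqrt{q^3/n}$. The upper bound is in Lemma~\ref{lem:design}, and the lower bound follows from Jensen's inequality and $\sum_{i,k}w_k\nm{\bz_{ik}}^2\gtrsim\operatorname{tr}\bK_n\ge cq$. Their condition thus amounts to $r^{1/2}q^3=o(n)$. When $r\asymp q$, removing it extends the range from $q=o(n^{2/7})$ to $q=o(n^{1/3})$.

\paragraph{Remark 4.2.} The last step of the original proof allows an error $o_p(r)$ in $T$. This is too large for a uniform conclusion when $r\to\infty$, since $\PP(|\chi^2_r-r|\le\epsilon r)\to1$ for every $\epsilon>0$. Our proof gives an error $o_p(1)$ in $\sqrt{T^+}$, which corresponds to $o_p(\sqrt r)$ in $T$.

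\subsection{Testing Procedure}

Fix $\alpha\in(0,1)$. For positive definite $\Psi$ and $\cT$, let $\chi(\Psi,\cT)$ be the $(1-\alpha)$-quantile of $\bZ^T\cT^{1/2}\Psi^{-1}\cT^{1/2}\bZ$. Write $\chi_n=\chi(\Psi_n,\cT_n)$ and $\hat\chi_n=\chi(\widehat\Psi,\widehat\cT)$. The test rejects \eqref{eq:H0} when $T>\hat\chi_n$.

\begin{theorem}\label{thm:size}
Under the conditions of Theorem~\ref{thm:main}, for each $T\in\{T_W,T_S,T_L\}$,
\[
\PP(T>\hat\chi_n)=\PP(\nm{\bG}^2>\chi_n)+o(1).
\]
In particular, $\PP(T>\hat\chi_n)\to\alpha$ under $H_0$.
\end{theorem}

The statement under $H_0$ is Theorem 3 of \citet{ZZ24}, without the condition in Remark 4.1 and without their additional condition $qr=o(\sqrt n)$.

\section{Discussion}\label{sec:disc}

In our proof the condition $q=o(n^{1/3})$ always enters through the single quantity $\sqrt{q^3/n}$. It bounds the Taylor remainder of the score, the sum of the third moments, and the effect of the plug-in matrices on $\sqrt{T^+}$. We do not claim that this rate is optimal. Like the original theorems, ours concern nonrandom thresholds and local maximizers near the truth. They do not address empirical percentiles as thresholds, or which local maximizer a given algorithm returns.

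\appendix
\section{Appendix}

Throughout, (A1)--(A3) hold and $q=o(\sqrt n)$.

\subsection{Lemmas}

We begin with the linear algebra of the two quadratic problems. Jensen's inequality over $k$ gives $\bV_n\preceq\bK_n$. Since $\psi(x,x)$ is bounded, (A1) shows that the eigenvalues of $\bV_n$ and $\bK_n$ are bounded away from $0$ and $\infty$. Define
\[
\bR=\Psi_n^{-1/2}\bJ\bK_n^{-1/2},\qquad \bmu=\sqrt n\,\Psi_n^{-1/2}\bh_n,\qquad
\bW=\bmu+\bR\bK_n^{-1/2}\bU .
\]
Then $\bR\bR^T=\bI_r$ and $\bR^T\bR=\bP_n$, and direct substitution gives
\begin{equation}\label{eq:algebra}
\bK_n^{1/2}(\bv_a-\bv_0)=\bR^T\bW,\qquad \bJ\bv_0=-\sqrt n\,\bh_n,\qquad
\bU-\bK_n\bv_0=\bJ^T\Psi_n^{-1/2}\bW .
\end{equation}
By (A3), $\nm{\bmu}^2\lesssim\min(q-r,r)$. Also $\operatorname{Cov}(\bK_n^{-1/2}\bU)\preceq\bI$, and the projection $\bI-\bP_n$ has rank $q-r$. Taking traces,
\begin{equation}\label{eq:sizes}
\E\nm{\bv_a}^2\lesssim q,\qquad \E\nm{\bv_0}^2\lesssim q-r,\qquad \E\nm{\bW}^2\lesssim r .
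\end{equation}
In particular, $\bv_0,\bv_a\in\cU$ with probability tending to one.

Let $\nu_i=\nm{\bz_{ik}}$, which does not depend on $k$, and let $\gamma_i(\bu)=\max_k|\bz_{ik}^T\bu|$. Note that $\nm{\bxi_i}\lesssim\nu_i$.

\begin{lemma}\label{lem:design}
We have
\[
\max_i\nu_i^2\lesssim\frac1{q\log n},\qquad \sum_i\nu_i^2\lesssim q,\qquad \sum_i\nu_i^3\lesssim\sqrt{q^3/n}.
\]
If $\bA(\cdot)$ is any of $\nabla^2F(\cdot)$, $\bK(\cdot)$ and $\bV(\cdot)$, then for $\bu\in\cU$,
\begin{equation}\label{eq:lip}
\nm{\bA(\bu)-\bA(\bm0)}\lesssim\min\big\{(q\log n)^{-1/2},\ (q/n)^{1/2}\big\}\,\nm{\bu}.
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from the first and fourth conditions of (A1), since $\nu_i^2=(\nm{\bx_{i,\cM\cup S}}^2+1)/n=\operatorname{tr}\bLa_i$. Next, $\gamma_i(\bu)\le\nu_i\nm{\bu}$, and also
$\sqrt n\,\gamma_i(\bu)\le\sum_{l\in\cM\cup S}|x_{il}||u_l|+\sum_{l\in\cK}|u_l|$.
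The fourth and fifth conditions of (A1) therefore give, for every $\bu\in\R^q$,
\begin{equation}\label{eq:gamma}
\Big\Vert\sum_i\gamma_i(\bu)\bLa_i\Big\Vert\lesssim\min\big\{(q\log n)^{-1/2}\nm{\bu},\ n^{-1/2}\nm{\bu}_1\big\}.
\end{equation}
H\"older's inequality gives $\nm{\bz}^3\le\sqrt q\sum_l|z_l|^3$ on $\R^q$. Applying \eqref{eq:gamma} with $\bu=\be_l$,
\[
\sum_i\nu_i^3=\sum_{i,k}w_k\nm{\bz_{ik}}^3\le\sqrt q\sum_{l=1}^q\sum_i\gamma_i(\be_l)\,\be_l^T\bLa_i\be_l\lesssim\sqrt{q^3/n}.
\]
For $\bu\in\cU$ we have $\gamma_i(\bu)\le\nu_i\tau_n\to0$ uniformly in $i$. Hence all the $\eta_{ik}(\bu)$ stay in a fixed compact interval, where $L''$ and $\psi$ are Lipschitz. Using $(\sum_kw_k|\bz_{ik}^T\ba|)^2\le\ba^T\bLa_i\ba$ in the case of $\bV$, we obtain in all three cases
\[
|\ba^T\{\bA(\bu)-\bA(\bm0)\}\ba|\lesssim\sum_i\gamma_i(\bu)\,\ba^T\bLa_i\ba .
\]
Now \eqref{eq:lip} follows from \eqref{eq:gamma} and $\nm{\bu}_1\le\sqrt q\nm{\bu}$.
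\end{proof}

\begin{lemma}\label{lem:linear}
Let $\brho(\bu)=\nabla F(\bu)-(\bK_n\bu-\bU)$, so that $\brho(\bm0)=\bm0$.
\begin{itemize}
\item[(a)] The map $\brho$ is Lipschitz on $\cU$ with a constant $\delta_n=o_p(1)$.
\item[(b)] If $q=o(n^{1/3})$, then $\brho=o_p(1)$ uniformly on the segment joining $\bv_a$ and $\bv_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bD=\nabla^2F(\bm0)-\bK_n=\sum_i\bD_i$. Here $\bD_i=\sum_kw_k\epsilon_{ik}\bz_{ik}\bz_{ik}^T$, where the $\epsilon_{ik}$ are centered, uniformly bounded functions of $y_i$. The pairs $(\bD_i,\bxi_i)$ are independent and centered, and $\nm{\bD_i}\lesssim\nu_i^2$. By Jensen's inequality, for every outcome and every $\ba\in\R^q$,
\begin{equation}\label{eq:D}
\sum_i\nm{\bD_i\ba}^2\lesssim\sum_i\nu_i^2\,\ba^T\bLa_i\ba\lesssim\frac{\nm{\ba}^2}{q\log n}.
\end{equation}

(a) Summing \eqref{eq:D} over the coordinate vectors gives $\E\nm{\bD}_F^2=\sum_i\E\nm{\bD_i}_F^2\lesssim1/\log n$. The derivative of $\brho$ is $\bD+\nabla^2F(\bu)-\nabla^2F(\bm0)$, which is $o_p(1)$ uniformly on $\cU$ by \eqref{eq:lip} and \eqref{eq:tau}.

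(b) By \eqref{eq:lip}, $\nm{\brho(\bv)-\bD\bv}\lesssim\sqrt{q/n}\,\nm{\bv}^2$ on $\cU$. On the segment this is $O_p(\sqrt{q^3/n})=o_p(1)$, by \eqref{eq:sizes}. By linearity it remains to show that $\bD\bv_j=o_p(1)$. We can write $\bv_j=\ba+\bB\bU$ with nonrandom $\ba$ and $\bB$ such that $\nm{\ba}^2\lesssim q$ and $\nm{\bB}\lesssim1$. Thus
\[
\bD\bv_j=\bD\ba+\sum_i\bD_i\bB\bxi_i+\sum_{i\ne l}\bD_i\bB\bxi_l .
\]
The first term has mean square $\sum_i\E\nm{\bD_i\ba}^2\lesssim1/\log n$. The second has norm $\lesssim\sum_i\nu_i^3\to0$. In the third, the summands indexed by $(i,l)$ and $(i',l')$ are orthogonal in $L^2$ unless $\{i,l\}=\{i',l'\}$, because otherwise some centered factor is independent of the other three. By \eqref{eq:D}, its mean square is at most
\[
2\sum_{i\ne l}\E\nm{\bD_i\bB\bxi_l}^2\lesssim\frac1{q\log n}\sum_l\nu_l^2\lesssim\frac1{\log n}.\qedhere
\]
\end{proof}

The last lemma does not involve the regression model. All its objects, including the dimension $r$, may depend on $n$.

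\begin{lemma}\label{lem:gauss}
Let $\bW=\bmu+\sum_i\bze_i$, where the $\bze_i\in\R^r$ are independent and centered, and let $\Gamma=\operatorname{Cov}(\bW)$. Suppose that
\[
\nm{\Gamma^{-1}}\lesssim1,\qquad \nm{\bmu}^2\lesssim r,\qquad \sum_i\E\nm{\bze_i}^3\to0 .
\]
Let $H(x)=\PP(\nm{\bG}\le x)$ with $\bG\sim N(\bmu,\Gamma)$. Then every random variable $X=\nm{\bW}+o_p(1)$ satisfies $\sup_x|\PP(X\le x)-H(x)|\to0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:anti}
\sup_x\{H(x+\epsilon)-H(x)\}\lesssim\sqrt\epsilon\qquad(\epsilon>0).
\end{equation}
Let $f$ be the density of $\bG=\bmu+\Gamma^{1/2}\bZ$. Differentiating $H(x)=\int_{\nm{\by}\le1}x^rf(x\by)\,d\by$ for $x>0$ and using the Cauchy--Schwarz inequality,
\[
xH'(x)=\E\big[(r-\nm{\bZ}^2-\bmu^T\Gamma^{-1/2}\bZ)\,I\{\nm{\bG}\le x\}\big]
\le(2r+\bmu^T\Gamma^{-1}\bmu)^{1/2}\lesssim\sqrt r .
\]
So $H'\lesssim\epsilon^{-1/2}$ on $[\sqrt{\epsilon r},\infty)$. If $\nm{\bG}^2\le\epsilon r$, then at least $r/2$ coordinates satisfy $G_l^2\le2\epsilon$. Each coordinate has a bounded density, so Markov's inequality gives
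$H(\sqrt{\epsilon r})\le(2/r)\sum_l\PP(G_l^2\le2\epsilon)\lesssim\sqrt\epsilon$.
These two bounds prove \eqref{eq:anti}.

Now fix $\epsilon>0$ and a smooth $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x\ge0$ put $f_x(\by)=\theta((\nm{\by}-x)/\epsilon)$, which is constant on $\{\nm{\by}\le\epsilon\}$. Along any unit direction, the $k$-th derivative of $\nm{\by}$ is at most an absolute constant times $\nm{\by}^{1-k}$, for $k=1,2,3$. Hence the third derivatives of $f_x$ along unit directions are $\lesssim\epsilon^{-3}$, uniformly in $x$, $\by$ and $r$.

Replace the $\bze_i$ one at a time by independent centered Gaussian vectors $\bze_i'$ with the same covariances. In the Taylor expansion of $f_x$ at each replacement, the terms of order at most two have equal expectations. Moreover,
$\E\nm{\bze_i'}^3\le(\E\nm{\bze_i'}^4)^{3/4}\le3^{3/4}(\E\nm{\bze_i}^2)^{3/2}\le3^{3/4}\E\nm{\bze_i}^3$.
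Therefore
\[
\sup_{x\ge0}|\E f_x(\bW)-\E f_x(\bG)|\lesssim\epsilon^{-3}\sum_i\E\nm{\bze_i}^3\to0 .
\]
Since $I\{\nm{\by}\le x\}\le f_x(\by)\le I\{\nm{\by}\le x+2\epsilon\}$ and $\PP(|X-\nm{\bW}|>\epsilon)\to0$, we get
\[
H(x-3\epsilon)-o(1)\le\PP(X\le x)\le H(x+3\epsilon)+o(1)
\]
uniformly in $x\in\R$. Apply \eqref{eq:anti} and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Let $\cU_a=\cU$ and $\cU_0=\{\bu\in\cU:\bJ\bu=-\sqrt n\,\bh_n\}$. These compact convex sets describe the feasible points of $\cN_n$, and on them
\[
-nQ_n(\cB(\bu);\lambda_{n,j})=F(\bu)+\Pi_j(\bu),\qquad
\Pi_j(\bu)=n\sum_{l\in S}p_{\lambda_{n,j}}\big(|\beta^*_l+u_l/\sqrt n|\big).
\]
Since $\tau_n/\sqrt n\ll d_n$, every point of $\cN_n$ has the signs of $\bbt^*$ on $S$, with $|\beta_l|\ge d_n$ there. So $\Pi_j$ is differentiable on $\cU$, and $\nm{\nabla\Pi_j}\le\sqrt{ns}\,p'_{\lambda_{n,j}}(d_n)=o(1)$ by (A2). We work on the event that $\bv_j\in\cU_j$ and $\delta_n\le c/2$, whose probability tends to one.

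\paragraph{Step 1: Every local minimizer is close to $\bv_j$.}
Let $\hat\bu_j$ be a local minimizer of $F+\Pi_j$ on $\cU_j$, and put $\bDe=\hat\bu_j-\bv_j$. We have $\bDe^T(\bK_n\bv_j-\bU)=0$. This is trivial for $j=a$, and for $j=0$ it follows from \eqref{eq:algebra} and $\bJ\bDe=\bm0$. Moving from $\hat\bu_j$ towards $\bv_j$ cannot decrease the objective to first order, so
\[
0\ge\bDe^T\nabla(F+\Pi_j)(\hat\bu_j)=\bDe^T\bK_n\bDe+\bDe^T\{\brho(\hat\bu_j)+\nabla\Pi_j(\hat\bu_j)\}.
\]
By Lemma~\ref{lem:linear}(a), $c\nm{\bDe}\le\nm{\brho(\bv_j)}+\delta_n\nm{\bDe}+o(1)$. Hence
\begin{equation}\label{eq:close}
\nm{\hat\bu_j-\bv_j}\lesssim\nm{\brho(\bv_j)}+o(1).
\end{equation}
Since $\nm{\brho(\bv_j)}\le\delta_n\nm{\bv_j}$ and $q-r\ge1$, part (ii) follows from \eqref{eq:sizes}. Part (iii) follows from \eqref{eq:close} and Lemma~\ref{lem:linear}(b).

\paragraph{Step 2: A local maximizer exists in the full space.}
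Let $\hat\bu_j$ minimize $F+\Pi_j$ over $\cU_j$. By Step 1, $\nm{\hat\bu_j}=O_p(\sqrt q)$, so $\nm{\hat\bu_j}<\tau_n$ with probability tending to one.

For $l\notin\cA$, the derivative $n\partial_lM_n(\cB^*)$ is a sum of independent centered terms with bounds $c_i\lesssim|x_{il}|$. By the inequality of \citet{Hoeffding}, such a sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sum_ic_i^2)\}$. A union bound gives $\max_{l\notin\cA}|\partial_lM_n(\cB^*)|=O_p(\sqrt{(\log p)/n})$. For $\bu\in\cU$, the Cauchy--Schwarz inequality and (A1) give
\[
|\partial_lM_n(\cB(\bu))-\partial_lM_n(\cB^*)|\lesssim\frac1n\sum_{i,k}w_k|x_{il}|\,|\bz_{ik}^T\bu|\lesssim\frac{\tau_n}{\sqrt n}.
\]
Both bounds are $o_p(\lambda_{n,j})$. So, with probability tending to one, $\max_{l\notin\cA}|\partial_lM_n|<c_0\lambda_{n,j}/2$ on some neighborhood of $\cB(\hat\bu_j)$ in $\R^{p+K}$. Also $p_{\lambda_{n,j}}(x)\ge c_0\lambda_{n,j}x/2$ for small $x\ge0$. For a feasible point close enough to $\cB(\hat\bu_j)$, setting the coordinates outside $\cA$ to zero therefore does not decrease $Q_n$. The resulting point lies in $\cB(\cU_j)$, where $\cB(\hat\bu_j)$ is optimal. This proves (i). \qed

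\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Each statistic satisfies $\sqrt{T^+}=\nm{\bW}+o_p(1)$.}
Let $\bu_t=\hat\bu_a+t(\hat\bu_0-\hat\bu_a)$ for $0\le t\le1$. By Theorem~\ref{thm:est}(iii), $\bu_t$ is uniformly within $o_p(1)$ of $\bv_a+t(\bv_0-\bv_a)$. The two parts of Lemma~\ref{lem:linear} then give $\sup_t\nm{\brho(\bu_t)}=o_p(1)$. With \eqref{eq:algebra}, we obtain, uniformly in $t$,
\begin{equation}\label{eq:path}
\bK_n^{1/2}(\hat\bu_a-\hat\bu_0)=\bR^T\bW+o_p(1),\qquad
-\bK_n^{-1/2}\nabla F(\bu_t)=t\,\bR^T\bW+o_p(1).
\end{equation}
Recall that $\nm{\bR^T\bW}=\nm{\bW}$.

Integrating the gradient along the segment gives
\[
T_L=2\int_0^1(\hat\bu_0-\hat\bu_a)^T\nabla F(\bu_t)\,dt=\by_1^T\by_2,
\]
where $\by_1$ and $\by_2$ both equal $\bR^T\bW+o_p(1)$. Since $4\by_1^T\by_2=\nm{\by_1+\by_2}^2-\nm{\by_1-\by_2}^2$, the number $(T_L^+)^{1/2}$ is within $\nm{\by_1-\by_2}/2$ of $\nm{\by_1+\by_2}/2$. This proves the claim for $T_L$.

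For the other two statistics, write $\widehat\bA\approx\bA$ if $e^{-\epsilon_n}\bA\preceq\widehat\bA\preceq e^{\epsilon_n}\bA$ with probability tending to one, for some $\epsilon_n=o_p(q^{-1/2})$. For positive definite matrices, this relation is preserved by inversion and by $\bA\mapsto\bJ\bA\bJ^T$. By \eqref{eq:lip} and Theorem~\ref{thm:est}(ii),
\begin{equation}\label{eq:plug}
\nm{\widehat\bK_j-\bK_n}+\nm{\bV(\hat\bu_a)-\bV_n}=O_p(q/\sqrt n)=o_p(q^{-1/2}).
\end{equation}
Hence $\widehat\bK_0^{-1}\approx\bK_n^{-1}$ and $\widehat\Psi^{-1}\approx\Psi_n^{-1}$. Because $\hat\cB_0$ satisfies the constraint,
\[
\sqrt n\,\Psi_n^{-1/2}(\bC\hat\bbt_{a,\cM}-\bt)=\Psi_n^{-1/2}\bJ(\hat\bu_a-\hat\bu_0)=\bR\bK_n^{1/2}(\hat\bu_a-\hat\bu_0)=\bW+o_p(1).
\]
This identity for $T_W$, and \eqref{eq:path} at $t=1$ for $T_S$, show that $\sqrt{T_W}$ and $\sqrt{T_S}$ both equal
\[
\{1+o_p(q^{-1/2})\}\{\nm{\bW}+o_p(1)\}.
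\]
As $\nm{\bW}=O_p(\sqrt r)$ and $r\le q$, this is $\nm{\bW}+o_p(1)$.

\paragraph{Step 2: Gaussian approximation.}
We have $\bW=\bmu+\sum_i\bze_i$ with $\bze_i=\bR\bK_n^{-1/2}\bxi_i$, and $\sum_i\E\nm{\bze_i}^3\lesssim\sum_i\nu_i^3\to0$ by Lemma~\ref{lem:design}. The covariance of $\bW$ is
\[
\Gamma=\bR\bK_n^{-1/2}\bV_n\bK_n^{-1/2}\bR^T=\Psi_n^{-1/2}\cT_n\Psi_n^{-1/2}.
\]
The first expression shows that $\Gamma\preceq\bI$ and $\nm{\Gamma^{-1}}\lesssim1$. The second shows that the vector $\bG$ of the theorem has law $N(\bmu,\Gamma)$. Lemma~\ref{lem:gauss} therefore applies to $X=\sqrt{T^+}$. For $x\ge0$ we have $\{T\le x\}=\{X\le\sqrt x\}$, and for $x<0$ we have $\PP(T\le x)\le\PP(X\le0)\to0$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

The eigenvalues of $\bK_n$ and $\bV_n$ are bounded away from $0$ and $\infty$. So \eqref{eq:plug} gives $\widehat\bK_a^{-1}\bV(\hat\bu_a)\widehat\bK_a^{-1}\approx\bK_n^{-1}\bV_n\bK_n^{-1}$, and hence $\widehat\cT\approx\cT_n$.

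The matrices $\cT^{1/2}\Psi^{-1}\cT^{1/2}$ and $\Psi^{-1/2}\cT\Psi^{-1/2}$ have the same eigenvalues, so either may be used to define $\chi(\Psi,\cT)$. The first shows that $\chi$ is increasing and homogeneous of degree one in $\Psi^{-1}$. The second shows the same in $\cT$. Hence $\hat\chi_n=\{1+o_p(q^{-1/2})\}\chi_n$. By Markov's inequality, $\chi_n\le\operatorname{tr}\Gamma/\alpha\le r/\alpha$, so $\sqrt{\hat\chi_n}=\sqrt{\chi_n}+o_p(1)$.

Apply Lemma~\ref{lem:gauss} to $X=\sqrt{T^+}-\sqrt{\hat\chi_n}+\sqrt{\chi_n}$, which equals $\nm{\bW}+o_p(1)$. This gives
\[
\PP(T>\hat\chi_n)=\PP(X>\sqrt{\chi_n})+o(1)=\PP(\nm{\bG}^2>\chi_n)+o(1).
\]
Under $H_0$ the last probability equals $\alpha$. \qed

\end{document}
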